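# A Short Proof of Set and Parameter Convergence in Sparse Identification of Stochastic Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Yin and Bai proved that least squares with an adaptively weighted $L_1$ penalty identifies a sparse parameter vector from closed-loop data. With probability one, the zero elements are found after finitely many observations and the estimates of the other elements converge to their true values. This paper gives a short, self-contained proof of their theorem. First, a deterministic argument gives an explicit threshold below which an element is estimated as exactly zero. Second, one nonnegative supermartingale shows that the true zeros eventually stay below this threshold. The sharp least squares estimates quoted in the original proof are not needed. Third, the same proof works under weaker conditions on the noise and on the excitation.

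## I. Introduction

Identifying a sparse system means finding which parameters vanish and estimating the rest. Feedback complicates both tasks. The regressors then depend on the past noise, and the eigenvalues of their Gram matrix may grow at different rates.

The adaptive LASSO of Zou [10] weights the $L_1$ penalty by a preliminary estimate. Its classical analysis [1], [10] assumes that the normalized Gram matrix has a positive definite limit and gives selection consistency in probability. Zhao, Yin and Bai [9, Theorem 1] proved almost sure set and parameter convergence for a version of this estimator, allowing feedback and without persistent excitation. Their proof quotes two sharp estimates: the martingale bound of Lai and Wei [5] and the convergence rate of least squares (LS) [2]. It derives a rate for the penalized estimate, and then rules out false nonzero elements by a block decomposition and a contradiction along a subsequence.

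Gan and Liu [4] extended the result to sensor networks, relying on network versions of the same two estimates. Wang et al. [8] gave a short argument under weaker excitation, again quoting the LS rate. Their estimator is thresholded LS, so that argument does not prove the theorem of [9].

In this paper we prove that theorem by comparing the penalized estimate with the LS estimate instead of the true parameter. This has three consequences. First, the optimization part reduces to one comparison of criterion values and one partial derivative. Second, a crude bound on the LS error suffices, and we prove it in a few lines. The only limit theorem used is Doob's: *a nonnegative supermartingale converges almost surely to a finite limit*. Third, bounded conditional variances of the noise are enough, and the excitation condition can be relaxed.

The ingredients have precedents. The deterministic step is closest to work of Amann and Schneider [1], and the probabilistic step is a simple form of a classical argument [3], [5], [6]. Remarks 2 and 3 give the details. Our contribution is to show that these elementary facts already yield the whole theorem.

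Section II states the algorithm and the assumptions. Section III contains the proof and a comparison with [9]. Section IV gives an application, and Section V concludes.

*Notation.* The underlying probability space is $(\Omega,\mathcal F,\mathbb P)$. We write $x(l)$ for the $l$-th element of a vector $x$ and $\|x\|$ for its Euclidean norm. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. We take $\mathrm{sgn}(0)=1$. Constants in $O(\cdot)$ may depend on the sample path.

## II. Problem Formulation and the Identification Algorithm

Let $\{\mathcal F_k\}$ be any filtration and let
$$
y_{k+1}=\theta^T\varphi_k+w_{k+1},\tag{1}
$$
with regressor $\varphi_k\in\mathbb R^r$, noise $w_{k+1}$ and unknown parameter $\theta\in\mathbb R^r$. The aim is to recover $\theta$ and the set $A^*=\{l:\theta(l)=0\}$. Put
$$
S_N=\sum_{k=1}^N\varphi_k\varphi_k^T,\qquad M_N=\sum_{k=1}^N\varphi_kw_{k+1},\qquad
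\delta_N=\sqrt{\frac{\log\lambda_{\max}(N)}{\lambda_{\min}(N)}},
$$
where $\lambda_{\max}(N)$ and $\lambda_{\min}(N)$ are the extreme eigenvalues of $S_N$.

**Algorithm** ([9]).

*Step 1.* Form the LS estimate and shift it away from zero:
$$
\theta_{N+1}=S_N^{-1}\sum_{k=1}^N\varphi_ky_{k+1},\qquad
\widehat\theta_{N+1}(l)=\theta_{N+1}(l)+\mathrm{sgn}(\theta_{N+1}(l))\,\delta_N .
$$
Thus
$$
\theta_{N+1}-\theta=S_N^{-1}M_N,\qquad |\widehat\theta_{N+1}(l)|=|\theta_{N+1}(l)|+\delta_N.\tag{2}
$$

*Step 2.* Given $\lambda_N>0$, let $\beta_{N+1}$ minimize
$$
J_{N+1}(\beta)=\sum_{k=1}^N(y_{k+1}-\beta^T\varphi_k)^2+\lambda_N\sum_{l=1}^r\frac{|\beta(l)|}{|\widehat\theta_{N+1}(l)|},\tag{3}
$$
and set $A^*_{N+1}=\{l:\beta_{N+1}(l)=0\}$.

The assumptions are those of [9].

- **A1)** Each $w_k$ is $\mathcal F_k$-measurable, $\mathbb E[w_{k+1}|\mathcal F_k]=0$, and $\sup_k\mathbb E[|w_{k+1}|^\gamma|\mathcal F_k]<\infty$ a.s. for some $\gamma>2$.
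- **A2)** Each $\varphi_k$ is $\mathcal F_k$-measurable.
- **A3)** $\lambda_{\max}(N)\,\delta_N/\lambda_{\min}(N)\to0$ a.s.
- **A4)** $\lambda_N=o(\lambda_{\min}(N))$ and $\lambda_{\max}(N)\,\delta_N=o(\lambda_N)$ a.s.

**Remark 1.** As in [9], the algorithm and the assumptions presuppose that $\delta_N$ is a well-defined positive number for large $N$. That is, almost surely, $\lambda_{\min}(N)>0$ and $\lambda_{\max}(N)>1$ eventually. For such $N$ the function $J_{N+1}$ is strictly convex and coercive, so $\beta_{N+1}$ exists and is unique.

## III. Theoretical Properties of the Algorithm

### A. Set and Parameter Convergence

**Theorem 1** (Zhao, Yin and Bai [9]). *Under A1)–A4), for almost every $\omega$ there is an integer $N_0(\omega)$ such that*
$$
\beta_{N+1}(l)=0\qquad\text{for all } l\in A^*\text{ and } N\ge N_0(\omega),\tag{4}
$$
*and*
$$
\beta_{N+1}(l)\longrightarrow\theta(l)\qquad\text{for all } l\notin A^*.\tag{5}
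$$
*In particular, almost surely $A^*_{N+1}=A^*$ for all large $N$.*

We first prove two lemmas. The first holds for arbitrary data.

**Lemma 1.** *For every $N$ as in Remark 1,*
$$
\|\beta_{N+1}-\theta_{N+1}\|^2\le\frac{r\lambda_N}{\lambda_{\min}(N)},\tag{6}
$$
*and for every $l$,*
$$
|\widehat\theta_{N+1}(l)|^2<\frac{\lambda_N}{4r\lambda_{\max}(N)}\quad\Longrightarrow\quad\beta_{N+1}(l)=0.\tag{7}
$$

*Proof:* Let $h=\beta_{N+1}-\theta_{N+1}$. By the normal equations, the sum of squares in (3) equals $(\beta-\theta_{N+1})^TS_N(\beta-\theta_{N+1})$ plus a term independent of $\beta$. The penalty is nonnegative, and by (2) it is at most $r\lambda_N$ at $\beta=\theta_{N+1}$. Hence $J_{N+1}(\beta_{N+1})\le J_{N+1}(\theta_{N+1})$ gives
$$
h^TS_Nh\le r\lambda_N,\tag{8}
$$
which implies (6).

If $\beta_{N+1}(l)\ne0$, the $l$-th partial derivative of $J_{N+1}$ exists at $\beta_{N+1}$ and vanishes. Therefore
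$$
\frac{\lambda_N^2}{|\widehat\theta_{N+1}(l)|^2}=4|(S_Nh)(l)|^2\le4h^TS_N^2h\le4\lambda_{\max}(N)\,r\lambda_N ,
$$
where the last step uses $S_N^2\le\lambda_{\max}(N)S_N$ and (8). This is the contrapositive of (7). $\square$

For the second lemma, define for $N\ge0$
$$
R_N=I+S_N,\qquad V_N=M_N^TR_N^{-1}M_N,\qquad L_N=1+\log\det R_N .
$$

**Lemma 2.** *Under A1) and A2), $V_N=O(L_N^2)$ a.s. This remains true if A1) is assumed only with $\gamma=2$.*

*Proof:* Since $R_{N-1}=R_N-\varphi_N\varphi_N^T$, we have $\det R_{N-1}=(1-\varphi_N^TR_N^{-1}\varphi_N)\det R_N$. The inequality $x\le-\log(1-x)$ then gives
$$
0\le\varphi_N^TR_N^{-1}\varphi_N\le L_N-L_{N-1}.
$$

Let $\sigma_0=1$ and $\sigma_N=1+\max_{1\le k\le N}\mathbb E[w_{k+1}^2|\mathcal F_k]$. This sequence is nondecreasing, and it is a.s. bounded by A1) and Jensen's inequality. The variables $\varphi_N,R_N,L_N,\sigma_N$ and $M_{N-1}$ are $\mathcal F_N$-measurable. Substitute $M_N=M_{N-1}+\varphi_Nw_{N+1}$ into $V_N$. The cross term has conditional mean zero and $R_N^{-1}\le R_{N-1}^{-1}$, so
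$$
\mathbb E[V_N|\mathcal F_N]\le V_{N-1}+\sigma_N(L_N-L_{N-1}).\tag{9}
$$
(No integrability of $\varphi_N$ is needed: $V_N\ge0$, and the computation is valid on each of the $\mathcal F_N$-events $\{\|M_{N-1}\|+\|\varphi_N\|+\sigma_N\le m\}$, $m\ge1$.)

Now set
$$
Z_N=\frac{V_N}{\sigma_NL_N^2}+\frac1{L_N},\qquad\text{so that } Z_0=1.
$$
By (9) and the monotonicity of $\sigma_N$ and $L_N$,
$$
\mathbb E[Z_N|\mathcal F_N]\le\frac{V_{N-1}}{\sigma_{N-1}L_{N-1}^2}+\frac{L_N-L_{N-1}}{L_NL_{N-1}}+\frac1{L_N}=Z_{N-1}.
$$
Thus $\{Z_N,\mathcal F_{N+1}\}$ is a nonnegative supermartingale, and it is a.s. bounded by Doob's theorem. The lemma follows from $V_N\le\sigma_NZ_NL_N^2$. $\square$

*Proof of Theorem 1:* Fix a sample path on which A3), A4) and the conclusion of Lemma 2 hold, and put
$$
\varepsilon_N=\frac{\log\lambda_{\max}(N)}{\sqrt{\lambda_{\min}(N)}}.
$$
By A3), $\delta_N\to0$. Since $\log\lambda_{\max}(N)$ is nondecreasing and eventually positive, $\lambda_{\min}(N)\to\infty$. Then A3) also gives $\lambda_{\max}(N)\le\lambda_{\min}(N)^{3/2}$ for large $N$, so
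$$
\varepsilon_N^2/\delta_N=(\log\lambda_{\max}(N))^{3/2}\big/\sqrt{\lambda_{\min}(N)}\longrightarrow0 .
$$
Together with A4), this yields
$$
\lambda_N=o(\lambda_{\min}(N)),\qquad\varepsilon_N^2=o\!\left(\frac{\lambda_N}{\lambda_{\max}(N)}\right).\tag{10}
$$
In particular, $\varepsilon_N\to0$.

For large $N$ we have $R_N\le2S_N$ and $L_N\le1+r\log(1+\lambda_{\max}(N))$. By (2) and Lemma 2,
$$
\|\theta_{N+1}-\theta\|^2\le\frac{M_N^TS_N^{-1}M_N}{\lambda_{\min}(N)}\le\frac{2V_N}{\lambda_{\min}(N)}=O(\varepsilon_N^2).\tag{11}
$$
Hence $\theta_{N+1}\to\theta$. By (6) and (10), $\beta_{N+1}-\theta_{N+1}\to0$, and (5) follows.

Finally, let $l\in A^*$. Since $\delta_N\le\varepsilon_N$ for large $N$, (2) and (11) give $|\widehat\theta_{N+1}(l)|^2=O(\varepsilon_N^2)$. By (10), this is eventually below the threshold in (7), which proves (4). $\square$

**Remark 2.** For the adaptive LASSO with unshifted LS weights, inequality (8) appears in Amann and Schneider [1, Lemma 1 and proof of Corollary 2], where it is derived from directional derivatives. In the proof of their Theorem 5 they combine that lemma with the first-order condition, to show that an oversized penalty removes small nonzero coefficients. Implication (7) is an explicit form of this idea, used here to detect the true zeros. Excluding a variable through the first-order condition is standard; see [10].

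**Remark 3.** The quadratic form $V_N$ and the determinant identity come from the analysis of Lai and Wei [5]. Bounds like Lemma 2 under second moments are classical [3], [5]. Absorbing a summable drift into a supermartingale, as the term $1/L_N$ does, follows Robbins and Siegmund [6].

### B. Comparison with the Original Proof and Conditions

The threshold (7) explains why a crude estimate suffices. Under A4), an LS error of order $\sqrt{\delta_N}$ would already lie below it. The sharp rate $O(\delta_N)$ used in [9] is therefore far more than is needed, and the logarithmic loss in (11) is harmless. Table I compares the two arguments.

**Table I. The two proofs of Theorem 1**

| | Proof in [9] | Present proof |
|---|---|---|
| Results quoted | Lai–Wei bound and sharp LS rate | Convergence of nonnegative supermartingales |
| Parameter convergence | Comparison with $\theta$, with estimates of the noise and penalty terms | Comparison with $\theta_{N+1}$, in which no noise term occurs |
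| Set convergence | Rate for $\beta_{N+1}$, second comparison, block decomposition, contradiction | One partial derivative |
| Noise moments used | $\gamma>2$ | $\gamma=2$ |

The proof also gives a stronger statement.

**Corollary 1.** *With the convention of Remark 1, the conclusions of Theorem 1 hold under A1) with $\gamma=2$, A2), and*
$$
\lambda_N=o(\lambda_{\min}(N)),\qquad\frac{\lambda_{\max}(N)\log^2\lambda_{\max}(N)}{\lambda_{\min}(N)}=o(\lambda_N)\quad\text{a.s.}\tag{12}
$$

*Proof:* Condition (12) is (10). It forces $\varepsilon_N\to0$ and hence $\lambda_{\min}(N)\to\infty$. After (10), the proof of Theorem 1 uses only these facts and Lemmas 1 and 2. $\square$

A sequence satisfying (12) exists exactly when
$$
\lambda_{\max}(N)\log^2\lambda_{\max}(N)=o\big(\lambda_{\min}(N)^2\big)\quad\text{a.s.},
$$
and one may then take $\lambda_N=\sqrt{\lambda_{\max}(N)}\,\log\lambda_{\max}(N)$. If $\lambda_{\max}(N)$ grows like $\lambda_{\min}(N)^\kappa$, this condition allows $\kappa<2$, whereas A3) requires $\kappa<3/2$.

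## IV. Application to Hammerstein Systems and Self-tuning Regulation

In both applications treated in [9, Section IV], the eigenvalues satisfy
$$
\lambda_{\max}(N)=O(N),\qquad\lambda_{\min}(N)\ge cN^{1-\rho}\ \text{ for large }N,\quad\text{a.s.},\tag{13}
$$
where $c>0$ may depend on the sample path.

**Proposition 1.** *Suppose that A1) with $\gamma=2$, A2) and (13) hold, with $0\le\rho<1/2$. Then the conclusions of Theorem 1 hold for $\lambda_N=\sqrt N$.*

*Proof:* The two ratios that (12) requires to vanish are $O(N^{\rho-1/2})$ and $O(N^{\rho-1/2}\log^2N)$. Corollary 1 applies. $\square$

For the Hammerstein system of [9, Section IV-A], $\rho=0$. For the self-tuning regulator of [9, Section IV-B], $\rho\in(0,1/2)$ is set by the decay of the excitation signal, and set convergence is proved there for $\rho<1/4$. Proposition 1 covers the whole range, with a penalty that does not depend on $\rho$.

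## V. Concluding Remarks

The theorem of Zhao, Yin and Bai follows from a deterministic threshold for the penalized estimate and Doob's convergence theorem [7] applied to one supermartingale. The noise enters only through the LS error bound (11). The argument therefore applies to any other noise model for which, almost surely, $\lambda_N=o(\lambda_{\min}(N))$ and $\|\theta_{N+1}-\theta\|+\delta_N=o\big(\sqrt{\lambda_N/\lambda_{\max}(N)}\big)$.
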